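\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\val}{\operatorname{val}}
\begin{document}
\title{The Min-max Algorithm without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We take an arbitrary matrix and delete a fixed fraction $\delta\in(0,1)$ of its columns at random, which leaves an $n\times k$ matrix. We show that, as $n,k\to\infty$, its min-max can be found by reading on average at most
$$(1+o(1))\,\frac{\log(1/\delta)}{1-\delta}\cdot\frac{nk}{\log\min(n,k)}$$
elements, and that the constant is optimal. In games of any depth, with moves deleted at random level by level, the same factor is saved at every level after the first. In particular, for large $b$, the branching factor $(1+o(1))\,b/\log b$ known for independent payoffs can be achieved on every game with $b$ moves per level cut from an infinite, separately exchangeable array.
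\end{abstract}

\section{The Min-max Algorithm with Killers}

To find $\min_i\max_j A_{ij}$ one usually reads the rows in turn, and leaves a row once it shows an element above the smallest maximum found so far. Cis{\l}o \cite{C} calculated the mean number of reads for an $n\times k$ matrix of independent uniform elements, and gave the approximation
$$\frac n2+k\left(\frac{n}{\log n}+\frac{n}{\log^2n}\right).$$
Thus only a fraction $1/\log n$ of a large square matrix is read. We ask whether this saving is due to the independence of the elements.

It is not. A logarithmic saving is possible whenever the columns are a random selection, say 99 percent, of the columns of some larger matrix, and that matrix may be arbitrary. The algorithm must, however, use the fact that all rows share the same columns. Here is an example:
$$
\begin{matrix}
4 & 9 & 2 & 6 & \mathbf{15}\\
7 & \underline{1} & \underline{12} & \underline{3} & \mathbf{18}\\
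10 & \mathbf{17} & \underline{5} & \underline{8} & 13\\
11 & \underline{14} & \underline{16} & \underline{19} & \mathbf{20}
\end{matrix}
$$
Bold type marks the row maxima. The first of them lies in column 5, so we scan the other rows in the order $1,5,2,3,4$. The underlined elements are then skipped, and we make 12 reads instead of 15.

In general we read the first $m$ rows completely. We call these rows \emph{pilots}, and the columns of their maxima \emph{killers}. In every other row we try the first $m$ columns, then the killers, and then the rest.

The rule extends to a game of depth $d$, in which two players alternately choose one of $b$ moves and the payoffs form an array of size $b^d$. A node $v$ is a sequence of moves. The value of a leaf is the payoff to the player whose turn it is, and $\val(v)=\max_j(-\val(vj))$ at other nodes. A matrix is the case $d=2$ with leaf values $-A_{ij}$. The first $m$ moves of each level are the pilots. We call the following function at the root, with an infinite bound and no killers.

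\begin{verbatim}
SEARCH(v, bound, killers)
    IF v is a leaf THEN RETURN (payoff(v), none)
    best = -infinity;  replies = empty
    FOR j IN (1..m, killers, the rest in order; each once)
        IF j <= m THEN
            (t, r) = SEARCH(vj, infinity, empty)
            add r to replies
        ELSE
            (t, r) = SEARCH(vj, -best, replies)
        IF -t > best THEN (best, move) = (-t, j)
        IF best > bound THEN BREAK
    RETURN (best, move)
\end{verbatim}

By induction, the function returns $\val(v)$ and a best move if $\val(v)$ does not exceed the bound, and a number above the bound otherwise. Indeed, \texttt{best} always equals the maximum of $-\val(vj)$ over the moves tried so far. In particular, the loop stops at the first $j$ for which $-\val(vj)$ exceeds the bound.

The growth rate in $d$ of the mean number of reads is called the branching factor. For independent payoffs with a common continuous law, Knuth and Moore \cite{KM} found the order $b/\log b$ for pruning with one bound. Pearl \cite{P} showed that alpha-beta has branching factor $x/(1-x)\sim b/\log b$, where $x>0$ solves $x^b+x=1$, and by Tarsi \cite{T} this is optimal. For arbitrary payoffs, Saks and Wigderson \cite{SW} showed that the best randomized algorithm has branching factor $\sim b/2$; see also the quadratic lower bound for matrices in \cite{D}. Particular laws of dependent payoffs are analyzed in \cite{KM,N,BBS}.

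Trying earlier refutations first is the killer heuristic of chess programming \cite{Hu,AN}. Random deletion was used as a perturbation in the smoothed analysis of search trees \cite{MR}. We do not know of an earlier proof of a logarithmic saving for arbitrary dependent payoffs, by this heuristic or any other. Our theorems are collected in Section 6.

\section{Two models of dependence}

Let $K>k$. In the \emph{deletion model} an adversary fixes an $n\times K$ matrix. Its rows are put in uniformly random order, and a uniformly random ordered sample of $k$ distinct columns is retained. The algorithm sees only the resulting matrix. The random orders are no restriction, since an algorithm can shuffle its own input.

For a game, the adversary fixes an array of size $B^d$, where $B>b$. Independently for each level $t$, we retain a uniformly random ordered sample $X^t=(X^t_1,\dots,X^t_b)$ of distinct moves. All nodes of a level share this sample.

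In the \emph{exchangeable model} the large matrix or array is random, with a law invariant under separate permutations of each index. We retain the first $k$ columns, or the first $b$ moves of each level. Independent, identically distributed elements fit this model for every $K$ and $B$.

The first model is a special case of the second, and every instance of the second is a mixture of instances of the first. Hence every algorithm has the same worst mean number of reads in both. We denote by $C(n,k,K)$ and $C_d(b,B)$ the infimum of this number over all randomized algorithms that always return the correct value.

Our algorithm breaks ties by attaching independent uniform labels to the elements. This preserves exchangeability, so in the upper bounds we may assume that all elements are distinct.

We put
\begin{equation}
N=\min(n,k),\qquad \theta=\frac kK,\qquad \delta=1-\theta,\qquad
\sigma=\frac{\log N}{\log(1/\delta)} .
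\end{equation}
For games we take $n=k=b$ and $K=B$. Logarithms are natural. Note that
\begin{equation}\label{sig}
\delta^\sigma=1/N,\qquad \theta\sigma\le\log N .
\end{equation}
We fix $0<\varepsilon\le1/4$ and set
\begin{equation}
m=\left\lceil\frac{N}{\log^8N}\right\rceil,\qquad
s_-=\lceil(1-\varepsilon)\sigma\rceil,\qquad
s_+=\lceil(1+\varepsilon)\sigma\rceil .
\end{equation}
In Sections 3--5, $N$ is large in terms of $\varepsilon$, and all $O$ and $o$ estimates are uniform in the other parameters.

We use two results of Hoeffding \cite{H}.
\begin{itemize}
\item[(H1)] A continuous convex function has no larger mean under a hypergeometric law than under the binomial law with the same number of draws and the same mean. In particular, a hypergeometric variable with mean $\mu$ is below $(1-u)\mu$, where $0<u<1$, with probability at most $e^{-u^2\mu/2}$.
\item[(H2)] The average of $P$ independent variables with values in $[0,k]$ falls $u>0$ or more below its mean with probability at most $e^{-2Pu^2/k^2}$.
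\end{itemize}

\section{A single row}

A row has a smaller maximum than all the pilots with probability $1/(m+1)$. We deduce from this that a row which survives the killers usually has many large elements. Otherwise the deletion would too often remove all of them. The argument is in the spirit of the sampling method of Clarkson and Shor \cite{CS}.

Fix a matrix $V$ with distinct elements, $K$ columns and more than $m$ rows. Let $(r_1,\dots,r_m,r)$ be a uniformly random sequence of distinct rows, and let $Y$ be an independent uniformly random set of $k$ columns. Let $c_i$ maximize $V(r_i,\cdot)$ over $Y$, and put
$$T=\{c_1,\dots,c_m\},\qquad a=\min_{i\le m}V(r_i,c_i).$$
We say that a column $y$ \emph{cuts} if $V(r,y)>a$. Let $Z$ be the number of cutting columns in $Y$, and let $F$ be the event that no column of $T$ cuts. By the symmetry of the rows,
\begin{equation}\label{record}
\Pp(Z=0)=\frac1{m+1}.
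\end{equation}
Put $\ell=\theta(s_-+1)$ and $q=\lceil(1-\varepsilon)\ell\rceil$. By (\ref{sig}),
\begin{equation}\label{q}
1\le q\le\log N+3,\qquad \frac kq\le\frac{K}{(1-\varepsilon)(s_-+1)} .
\end{equation}

\begin{lemma}\label{row}
$\Pp(F\text{ and }Z<q-1)=O(\log^{-7}N)$, uniformly in $V$.
\end{lemma}

\begin{proof}
Write $\Pp'$ for probability conditional on the $m+1$ rows and on $c_1,\dots,c_m$. These data determine $a$, $F$ and the set
$$U=\{y:\ V(r_i,y)<V(r_i,c_i)\text{ for all }i\le m\}.$$
A set $Y$ of size $k$ is consistent with the data exactly when $T\subseteq Y\subseteq T\cup U$. So under $\Pp'$ the set $Y\setminus T$ is a uniformly random subset of $U$ of size $k'=k-|T|$. The data also determine the number $D=|U|-k'$ of deleted columns in $U$, and the number $S$ of cutting columns in $U$.

\emph{Step 1: $D$ is close to $K-k$.} A uniformly chosen deleted column beats all of $Y$ in a given row with probability $1/(k+1)$. Hence $\E(K-k-D)\le m(K-k)/(k+1)$. By Markov's inequality,
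\begin{equation}\label{D}
D\ge(1-\varepsilon/4)(K-k)
\end{equation}
fails with probability at most $4m/(\varepsilon k)=O(\log^{-8}N)$.

\emph{Step 2: $S$ is rarely small.} Let $E$ be the event that $F$ and (\ref{D}) hold and $S<(1-\varepsilon)\sigma$. We claim that on $E$
\begin{equation}\label{miss}
\Pp'(Z=0)\ge N^{-1+\varepsilon/2}.
\end{equation}
This is clear if $S=0$. If $S\ge1$, then $(1-\varepsilon)\sigma>1$, and so $\delta=N^{-1/\sigma}>N^{-1+\varepsilon}$. By (\ref{sig}),
$$\frac{S}{K-k}\le\frac{\theta\sigma}{\delta k}\le N^{-\varepsilon}\log N\le\frac\varepsilon4 .$$
Thus $D-S\ge(1-\varepsilon/2)(K-k)$, and
$$
\Pp'(Z=0)=\prod_{i=0}^{S-1}\frac{D-i}{D-i+k'}
\ge\left(1+\frac{\theta/\delta}{1-\varepsilon/2}\right)^{-S}
\ge\delta^{\,S/(1-\varepsilon/2)} .
$$
The last step uses Bernoulli's inequality and $1+\theta/\delta=1/\delta$. Since $S\le(1-\varepsilon/2)^2\sigma$, we obtain (\ref{miss}). Together with (\ref{record}) this gives
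$$\Pp(E)\le \frac{N^{1-\varepsilon/2}}{m+1}\le N^{-\varepsilon/2}\log^8N .$$

\emph{Step 3: enough cutting columns are retained.} It remains to treat the data with $S\ge s_-$. Choose $s_-$ cutting columns in $U$, and let $Z'\le Z$ count those that lie in $Y$. Under $\Pp'$ this variable is hypergeometric, with mean
$$\mu=s_-k'/|U|\ge\theta s_-(1-m/k).$$
In particular $\mu+1\ge(1-\varepsilon/2)\ell$. If $Z<q-1$, then $Z'+1<(1-\varepsilon)\ell$, which implies both $Z'<(1-\varepsilon/2)\mu$ and $Z'<s_-$.

If $\ell\ge\sqrt{\log N}$, then by (H1) the first of these events has probability at most $e^{-\varepsilon^2\mu/8}=O(\log^{-7}N)$.

If $\ell<\sqrt{\log N}$, then $(1-\varepsilon)\theta\sigma\le\ell$ gives $\log(1/\delta)\ge(1-\varepsilon)\theta\sqrt{\log N}$. This excludes $\theta\le1/2$, where $\log(1/\delta)\le2\theta$. Therefore $s_-\le2\sqrt{\log N}$ and $\delta\le e^{-\sqrt{\log N}/4}$. By Markov's inequality,
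$$\Pp'(Z'<s_-)\le s_--\mu\le s_-(\delta+m/k)=O(\log^{-7}N).$$
This completes the proof.
\end{proof}

\section{Recursion}

We now apply Lemma \ref{row} at every level, in the deletion model. We name nodes by their moves in the large array, and write $Y_t$ for the set of moves in $X^t$. Choose independent uniform positions $I_t$ in the samples, and put $\xi_t=X^t_{I_t}$. No leaf is read twice, so the mean fraction of leaves read is the probability that the leaf $(\xi_1,\dots,\xi_d)$ is read. The matrix case is included, with $d=2$ and $X^1$ the random order of the $n$ rows.

For $1\le t\le d-1$ consider the matrix
$$V(x,y)=-\val(\xi_1,\dots,\xi_{t-1},x,y).$$
Here $x$ and $y$ run over all moves of the large array, and later moves are restricted to $Y_{t+2},\dots,Y_d$. The elements of $V$ are distinct, and $V$ is independent of $(X^t,I_t,X^{t+1},I_{t+1})$.

If $\xi_t$ is not a pilot, define $T,a,F,Z$ as in Section 3, with $r_i=X^t_i$, $r=\xi_t$ and $Y=Y_{t+1}$. If $F$ holds and $Z\ge q-1$, let $W$ consist of the $q-1$ cutting columns of $Y$ with the smallest names. Otherwise let $W$ be empty. We call step $t$ \emph{bad} in any of the following cases:
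\begin{itemize}
\item $\xi_t$ is a pilot;
\item $F$ holds and $Z<q-1$;
\item $\xi_{t+1}$ is a pilot or belongs to $T\cup W$.
\end{itemize}
Conditionally on $\xi_1,\dots,\xi_{t-1}$ and $X^{t+2},\dots,X^d$, step $t$ is bad with probability at most
\begin{equation}\label{bad}
\frac mn+O(\log^{-7}N)+\frac{2m+q}{k}=O(\log^{-7}N).
\end{equation}
Let $g_t=1$ if step $t$ is bad, and $g_t=1/q$ otherwise.

\begin{lemma}\label{path}
The leaf $(\xi_1,\dots,\xi_d)$ is read with probability at most $\E\prod_{t=1}^{d-1}g_t$.
\end{lemma}

\begin{proof}
Condition on $Y_t$, on the pilots and on $\xi_t$, at all levels. This determines every $g_t$. The orders of the non-pilot moves remain uniform, and independent between levels.

Suppose that step $t$ is not bad and that the node $(\xi_1,\dots,\xi_{t+1})$ is visited. Its parent is not a pilot, so the parent was called with the killers $T$ and a bound at most $a$. Hence no cutting column precedes $\xi_{t+1}$ in the parent's loop. All pilots and killers do precede it. It follows that $F$ holds, that $W$ consists of $q-1$ moves which are neither pilots nor killers, and that $\xi_{t+1}$ precedes all of $W$ in $X^{t+1}$.

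This event has conditional probability at most $1/q$, and concerns only the order at level $t+1$. We multiply over the steps that are not bad.
\end{proof}

For matrices, Lemma \ref{path} with (\ref{q}) and (\ref{bad}) bounds the mean number of reads by
\begin{equation}\label{up2}
nk\left(\frac1q+O(\log^{-7}N)\right)\le(1+2\varepsilon)\frac{nK}{s_-+1}.
\end{equation}

For deeper games we cannot integrate the factors $g_t$ one after another, because each depends both on the path above it and on the samples below it. We therefore split $g_t^6$ into three factors. Two are integrated from the root down, and the third from the leaves up.

\begin{lemma}\label{holder}
For $1\le t\le d-1$, let $g_t\in(0,1]$ be a function of $\xi_1,\dots,\xi_{t-1}$, of $I_t,I_{t+1}$ and of $X^t,\dots,X^d$. If
$$\E\left(g_t^6\mid \xi_1,\dots,\xi_{t-1},X^{t+2},\dots,X^d\right)\le\gamma$$
for all $t$, then $\E\prod_{t=1}^{d-1}g_t\le(\gamma+5/b)^{(d-1)/6}$.
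\end{lemma}

\begin{proof}
Let $G_t(i,j,x,y)\in(0,1]$ be the mean of $g_t^6$ given $\xi_1,\dots,\xi_{t-1}$, given $X^{t+2},\dots,X^d$, and given $(I_t,I_{t+1},\xi_t,\xi_{t+1})=(i,j,x,y)$. The notation suppresses the first two groups of variables. Put
$$
H_t=G_t(I_t,I_{t+1},\xi_t,\xi_{t+1}),\qquad
\bar H_t=\frac1{b^2}\sum_{i,j=1}^bG_t(i,j,X^t_i,X^{t+1}_j).
$$
Let $J$ consist of the odd numbers, or of the even numbers, in $\{1,\dots,d-1\}$. H\"older's inequality gives
\begin{equation}\label{three}
\left(\E\prod_{t\in J}g_t^2\right)^3\le
\E\prod_{t\in J}\frac{g_t^6}{H_t}\ \cdot\
\E\prod_{t\in J}\frac{H_t}{\bar H_t}\ \cdot\
\E\prod_{t\in J}\bar H_t .
\end{equation}

For the middle mean, condition on all the samples. Then $H_t$ depends only on $I_1,\dots,I_{t+1}$, and $\bar H_t$ is its average over $I_t,I_{t+1}$. Integrating these pairs of positions in decreasing order of $t\in J$, we find that the middle mean is $1$.

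For the other two means, condition on all the $I_t$ and all the $\xi_t$. The samples remain independent, and the factor with index $t$ depends only on $X^t,\dots,X^d$. We integrate the pairs $(X^t,X^{t+1})$ in increasing order of $t\in J$. At its turn, each pair occurs in just one remaining factor.

The factor $g_t^6/H_t$ integrates to $1$ by definition, so the first mean is $1$. In $\bar H_t$, the terms with $i=I_t$ or $j=I_{t+1}$ contribute at most $2/b$. In any other term, the pair $(X^t_i,X^{t+1}_j)$ is uniform on $(B-1)^2$ of the $B^2$ possible pairs. The average of $G_t$ over all four arguments is at most $\min(\gamma,1)$. Since $B>b$, the factor $\bar H_t$ integrates to at most
$$\frac2b+\left(\frac B{B-1}\right)^2\min(\gamma,1)\le\gamma+\frac5b .$$

So the right side of (\ref{three}) is at most $(\gamma+5/b)^{|J|}$. The Cauchy--Schwarz inequality, applied to the odd and even products, finishes the proof.
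\end{proof}

By (\ref{bad}) we may take $\gamma=q^{-6}+O(\log^{-7}b)$. Then (\ref{q}) gives $\gamma+5/b=(1+o(1))q^{-6}$. The mean number of reads in a game is therefore at most
\begin{equation}\label{upd}
b^d\left(\frac{1+o(1)}q\right)^{d-1}\le
b\left(\frac{(1+2\varepsilon)B}{s_-+1}\right)^{d-1}.
\end{equation}

\section{Lower bounds}

We begin with an elementary inequality. Let $\tau$ be the least element of a uniformly random $s$-subset of $\{1,\dots,K\}$. Then $\E\tau=(K+1)/(s+1)$. Given $\tau>p$, the mean of $\tau-p$ is $(K-p+1)/(s+1)\le\E\tau$. Hence, for every integer $p\ge0$,
\begin{equation}\label{stop}
\E\min(\tau,p)\ge\frac{K+1}{s+1}\,\Pp(\tau\le p).
\end{equation}
We construct hard inputs in the exchangeable model. By fixing the coins of the algorithm, we may assume that it is deterministic. Note that $\theta(s_++1)\le2\log N+2$ by (\ref{sig}), so $s_++1\le K$.

\subsection*{Matrices}

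Let $s=s_+$ and $P=\lceil N^{1+\varepsilon/2}\rceil$. A \emph{pattern} is a row of $K-s$ zeros and $s$ ones in uniformly random positions. It has no one among its first $k$ places with probability at most $\delta^s\le N^{-1-\varepsilon}$. So with probability $1-o(1)$, each of $P$ independent patterns has a retained one.

Fix all rows of a zero-one matrix except row $i$, and suppose that each of them has a retained one. The min-max is then the maximum of row $i$. If row $i$ is zero, the algorithm must read its $k$ elements, in some order $\pi$. On any other row $i$ it follows $\pi$ until it meets a one. Let $h(\pi,w)\le k$ be the length of this scan on the row $w$. For a pattern $w$, inequality (\ref{stop}) gives
\begin{equation}\label{scan}
\E\,h(\pi,w)\ge(1-\delta^s)\frac{K}{s+1}.
\end{equation}

If $n\le P$, we take $n$ independent patterns as the rows. By (\ref{scan}), each row costs on average at least $(1-o(1))K/(s+1)$ reads.

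If $n>P$, then $N=k$. We first draw a list of $P$ independent patterns, and then draw every row independently and uniformly from this list. For a fixed $\pi$, (H2) shows that the average of $h(\pi,\cdot)$ over the list falls $k/\log^2k$ below its mean with probability at most
$$\exp(-2P/\log^4k)=o(1/k!).$$
Also $K/(s+1)\ge k/(2\log k+2)$. So with probability $1-o(1)$, every listed pattern has a retained one, and the average is at least $(1-o(1))K/(s+1)$ for all $k!$ orders. Given such a list, row $i$ is independent of the other rows, and again it costs at least this much on average.

In both cases, summing over the rows yields
\begin{equation}\label{low2}
C(n,k,K)\ge(1-o(1))\frac{nK}{s_++1}.
\end{equation}

\subsection*{Games}

We modify the hard inputs of \cite{SW} so that a won position has $s=s_++1$ winning moves instead of one. We then compare successive levels, as in \cite{SW,JKS}.

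In the large tree, every node of depth $1,\dots,d-1$ independently marks $s$ of its $B$ children, uniformly at random. Each node has a type, \emph{won} or \emph{lost}. The root is lost. Any other node is lost exactly when it is marked and its parent is won. Won leaves have value $1$ and lost leaves have value $-1$. This array is exchangeable.

A node of the retained game is \emph{faulty} if its value there disagrees with its type. Put $\varphi=2\delta b^{-\varepsilon}$. We claim that a lost node is faulty with probability at most $\varphi$, and a won node with probability at most $\varphi/b$.

We use induction on the height; leaves are never faulty. A lost node is faulty only if one of its $b$ retained children, all of them won, is faulty. This has probability at most $\varphi$. A won node is faulty only if all its retained marked children are faulty. Their subtrees are independent and their number is hypergeometric. By (H1) the probability is at most
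$$(\delta+\theta\varphi)^s\le\delta^s\exp(2\theta sb^{-\varepsilon})\le2\delta^s\le\varphi/b,$$
which proves the claim.

We say that reading a leaf \emph{exposes} the leaf itself, and also each ancestor $v$ such that the path from $v$ to the leaf consists, after $v$, of marked nodes. Let $Q_t$ be the number of exposed nodes of depth $t$ when the algorithm stops. Then $Q_d$ is the number of leaves read. An unmarked child is won whatever its parent is. Therefore the type of a node influences only those leaves whose reading exposes it.

Take a retained node of depth $1$, and change its type from won to lost. Except with probability $2\varphi$, the value of the game is $-1$ before the change and $1$ after it. The algorithm can tell the two games apart only by exposing this node. Hence
$$\E Q_1\ge(1-2\varphi)b.$$

Next fix a retained node $v$ of depth $t$, where $1\le t\le d-1$, and condition on all marks except those chosen by $v$. Run the algorithm on the input in which $v$ marks no child. Let $w_1,\dots,w_p$ be the children of $v$ that it exposes, in this order. Extend the list to an order of all $B$ children, and let $\tau$ be the position of the first child that is marked in the true input.

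The true run makes the same reads up to and including the first one that exposes a marked child of $v$. Thus $v$ is exposed exactly when $\tau\le p$, and at least $\min(\tau,p)$ of its children are exposed. Applying (\ref{stop}) and summing over $v$, we get
$$\E Q_{t+1}\ge\frac{B+1}{s+1}\,\E Q_t .$$
Iteration gives
\begin{equation}\label{lowd}
C_d(b,B)\ge(1-4b^{-\varepsilon})\,b\left(\frac{B}{s_++2}\right)^{d-1}.
\end{equation}

\subsection*{Search without killers}

Random deletion does not give the logarithmic saving to ordinary alpha-beta, which keeps two bounds and tries the moves in their given order. Let the maximizing player receive $\sum_tB^tx_t$ for the moves $x_1,\dots,x_d\in\{1,\dots,B\}$. Each move outweighs all earlier ones. The best retained move is thus the same at all nodes of a level, and its positions $J_1,\dots,J_d$ in the samples are independent and uniform.

A finite bound passed to a node of depth $t-1$ is the exact value of some node of depth at most $t-1$. It is therefore a payoff in which $x_t,\dots,x_d$ are best moves. Any other choice of $x_t$ is strictly worse for the mover than all such payoffs, so it cannot cause a cutoff. Every visited node of depth $t-1$ thus tries at least $J_t$ moves, and the mean number of reads is at least
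\begin{equation}\label{plain}
\E(J_1\cdots J_d)=\left(\frac{b+1}2\right)^d .
\end{equation}

\section{Results}

Inequalities (\ref{up2}) and (\ref{low2}) give the answer for matrices, and (\ref{upd}) and (\ref{lowd}) give the answer for games. We recall that $\delta$ is the deleted fraction, $N=\min(n,k)$ or $N=b$, and $\sigma=\log N/\log(1/\delta)$.

\begin{theorem}
For every $0<\varepsilon\le1/4$ there is $N_0$ such that, for all $n,k\ge N_0$ and $K>k$,
$$
\frac{(1-\varepsilon)\,nK}{\lceil(1+\varepsilon)\sigma\rceil+1}
\le C(n,k,K)\le
\frac{(1+2\varepsilon)\,nK}{\lceil(1-\varepsilon)\sigma\rceil+1}.
$$
\end{theorem}

\begin{theorem}
For every $0<\varepsilon\le1/4$ there is $N_0$ such that, for all $B>b\ge N_0$ and $d\ge2$,
$$
(1-\varepsilon)\,b\left(\frac{B}{\lceil(1+\varepsilon)\sigma\rceil+2}\right)^{d-1}
\le C_d(b,B)\le
b\left(\frac{(1+2\varepsilon)B}{\lceil(1-\varepsilon)\sigma\rceil+1}\right)^{d-1}.
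$$
\end{theorem}

Both upper bounds hold for \texttt{SEARCH} with $m=\lceil N/\log^8N\rceil$, which needs no knowledge of $\varepsilon$, $K$ or $B$. We have not optimized $m$, and the threshold $N_0$ is very large. The consequences below concern the limit $N\to\infty$.

\emph{The logarithmic law.} If $\delta=N^{-o(1)}$, for example if $\delta$ is fixed, then $\sigma\to\infty$ and the bounds meet. With $\kappa(\delta)=\log(1/\delta)/(1-\delta)$ we obtain
\begin{equation}
C(n,k,K)\sim\kappa(\delta)\,\frac{nk}{\log\min(n,k)},
\end{equation}
\begin{equation}
C_d(b,B)=b\left((1+o(1))\,\kappa(\delta)\,\frac b{\log b}\right)^{d-1},
\end{equation}
where the $o(1)$ is uniform in $d$. Some values of the constant are
$$\kappa(0.01)\approx4.65,\qquad\kappa(0.1)\approx2.56,\qquad\kappa(0.5)\approx1.39,\qquad\lim_{\delta\to1}\kappa(\delta)=1.$$

\emph{Few deletions.} If $\sigma$ stays bounded, Theorem 1 shows that a positive fraction of the matrix must be read. Hence $C(n,k,K)=o(nk)$ if and only if $\delta=N^{-o(1)}$. If $\delta=N^{-\alpha+o(1)}$, where $\alpha>0$ and $1/\alpha$ is not an integer, then
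\begin{equation}
C(n,k,K)\sim\frac{nk}{\lfloor1/\alpha\rfloor+2}.
\end{equation}
As more columns are deleted, the fraction to be read thus descends through the values $1/2,1/3,1/4,\dots$. For deep games in this range the denominators in Theorem 2 differ by one, and we have not determined the exact constant.

\emph{Infinite exchangeable arrays.} Suppose that the game consists of the first $b$ moves of each level of an infinite array whose law is invariant under separate permutations of each index. An example is the payoff $f(x^1_{i_1},\dots,x^d_{i_d})$, where $f$ is any measurable function and the moves $x^t_i$ are independent, with one law for each level $t$. Theorem 2 then applies with every $B$. Letting $B\to\infty$, we see that \texttt{SEARCH} reads on average at most
\begin{equation}
b\left((1+o(1))\frac b{\log b}\right)^{d-1}
\end{equation}
payoffs, uniformly in $d$ and in the law of the array. By \cite{P,T}, independent continuous payoffs already require the branching factor $(1+o(1))\,b/\log b$. For large $b$ they are therefore, to first order, the hardest of all such games. By (\ref{plain}), this conclusion fails for alpha-beta without killers in every deletion model, however large $B$ is.

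\end{document}
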